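# Voluntarily Followed Tatonnement in Networks With Discounting Agents: Budget Balance, Finite-Time Efficiency, and the Worst-Case Delay

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nash mechanisms for joint flow control and multipath routing reach equilibrium through a tatonnement process, which an agent can manipulate. Farhadi, Golestani, and Teneketzis asked for a convergent process that strategic agents follow voluntarily. We construct one when the agents discount future service at a known common rate $r>0$, the manager can commit to a start-up schedule, and the message exchange is not counted as delay. It works on every network and for all increasing, strictly concave, differentiable valuations. Following it is an individually rational ex post equilibrium, and taxes sum to zero at every instant. After a finite time, the outcome is exactly the efficient Nash equilibrium outcome of their mechanism. We also determine the unavoidable delay. Suppose that each of $N$ agents values the network at most $\rho$, and a designated agent values it at least $1$. In the worst case over networks, the optimal settling time is $r^{-1}[\ln(1+(N-1)\ln\rho)+o(1)]$ as $\rho\to\infty$, uniformly in $N$. The lower bound allows randomization, and the matching upper bound uses direct revelation. On this class of valuations, a time of the same order is attainable when discount rates are private and at least $r$.**

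***Index Terms*—Budget balance, ex post equilibrium, mechanism design, network resource allocation, tatonnement.**

## I. Introduction

A network manager who wants to allocate bandwidth efficiently needs information that only the network's users have. One remedy is a mechanism whose Nash equilibria (NE) are efficient, together with an iterative process through which the agents find an equilibrium. Farhadi, Golestani, and Teneketzis [1] carried out this program for joint flow control and multipath routing. Their dynamically stable surrogate optimization (DSSO) mechanism is efficient, individually rational, and budget balanced at equilibrium. Under additional assumptions on the network and the valuations, their process converges if the agents obey it. They left open the design of a convergent process that the agents want to obey.

The obstacle is classical. An agent can run any process as if she had a different valuation. If only the limit matters to her, a voluntarily followed process therefore defines a strategy-proof mechanism. On rich classes of valuations, such a mechanism cannot be both efficient and budget balanced [2]–[4].

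A network, however, provides service over time. If the agents discount the future, the path to the equilibrium outcome can itself provide incentives. We use it to obtain the following properties simultaneously.

- (Q1) Following the process is optimal for each agent when the others follow it, whatever their valuations.
- (Q2) Taxes sum to zero at every instant, whatever messages are sent.
- (Q3) Participation is voluntary.
- (Q4) After a finite time, the rates and taxes are exactly those of an efficient NE of the DSSO mechanism.

We then ask how short this time can be.

### A. Review of Related Literature

The mechanisms of [1], [5], and [6] come with convergent adjustment rules, which do not address manipulation by a farsighted agent. For general finite games and long-run average payoffs, Schipper [7] shows that no uncoupled rule converging to NE is itself an equilibrium.

Processes that do withstand such manipulation, exactly or asymptotically, have been built from Vickrey–Clarke–Groves (VCG) payments [8]–[10]. These payments do not sum to zero. Zhang and Vasal [11] obtain efficiency and exact balance, with incentives that become exact as the population tends to infinity.

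Exact incentives and exact balance can be combined by excluding a random agent and giving her the others' payments [2], [12], [13]. For one indivisible object, this rule and its refinements [14] are efficient with high probability. In a network where every agent should receive a positive rate, the exclusion rule is never efficient.

The closest precedent for our approach is in bilateral trade. Hagerty and Rogerson [15] study random posted prices, and Čopič and Ponsatí [16] realize such lotteries as bargaining delays between two impatient traders with scalar values. We borrow the equivalence between delay and probability. For $N=2$, the rule in Section IV-A is the analogue of a uniformly random posted price.

We also use the scaling of bids under a spending cap [17], logarithmic price lotteries [18], and Douglas–Rachford splitting [19], [20]. Our lower bound combines the alternating-sum obstruction to budget balance [21] with a planted-versus-random comparison of the kind used in average-case complexity.

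### B. Contributions of the Paper

1. For a known common discount rate, we give a deterministic process that satisfies (Q1)–(Q4) and uses finite-dimensional messages in each iteration (Theorem 1). It needs no prior, no bound on the valuations, and neither of the stability assumptions of [1]. This answers the question of [1] in the discounted model of Section III.
2. For bounded valuations, with one designated agent's value bounded below, we allow heterogeneous private discount rates with a known positive lower bound (Theorem 2).
3. For that class of valuations and a known common rate, we determine the optimal worst-case settling time up to an additive term that vanishes as the range of valuations grows (Theorems 3–5). It is logarithmic in the number of agents and doubly logarithmic in the range. The upper bound does not depend on the number of links or routes.

Thus the impossibility theorems of [2]–[4] force inefficiency only during an initial period. We know of no earlier result of this kind for general networks.

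### C. Organization of the Paper

Section II gives the model, and Section III states the design problem. Sections IV and V describe and analyze the process. Section VI treats the optimal settling time, and Section VII concludes. The proofs are in the Appendix.

## II. Model

We use the model of [1]. There are $N\ge2$ agents and finitely many links $l$ with capacities $c_l>0$. Agent $i$ has routes $R_i^1,\dots,R_i^{K_i}$ and a rate vector $x_i\in\mathbb R_+^{K_i}$. The feasible set is

$$X=\Big\{x\ge0:\ \sum_i\sum_{k:\,l\in R_i^k}x_i^k\le c_l\ \text{ for all } l\Big\}.$$

Let $X_i$ be the set of rate vectors that agent $i$ can use when she is served alone. Her valuation $V_i$ is private.

*Assumption 1:* Each $V_i:\mathbb R_+^{K_i}\to\mathbb R$ is continuous, differentiable, strictly concave, and strictly increasing in every rate, with $V_i(0)=0$.

Let $x^*$ be the unique maximizer of $\sum_iV_i(x_i)$ over $X$, and let $W$ be the maximum. Write $W_{-i}$ and $W_{-i,j}$ for the maxima without the indicated agents. Agent $i$'s *peak value* is $M_i=\max_{X_i}V_i>0$, attained at $e_i\in X_i$.

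Let $\mathcal V$ be the class of all profiles satisfying Assumption 1. For $\rho>1$, let

$$\mathcal V_\rho=\{V\in\mathcal V:\ M_1\ge1\text{ and }M_i\le\rho\text{ for all }i\}.$$

We need the following facts about the DSSO mechanism, which uses a fixed increasing, strictly concave, differentiable function $f$. Given weights $w_i^k>0$ and maximal demands, it chooses the rates $x$ that maximize $\sum_{i,k}w_i^kf(x_i^k)$ and selects Lagrange multipliers $\lambda_l$ for the links. Let $m(w)$ be the message profile with these weights and demands and with prices $\lambda$. If $N_l$ agents can use link $l$, the tax at $m(w)$ is

$$\tau_i(w)=\sum_l\lambda_l\Big(\sum_{k:\,l\in R_i^k}x_i^k-\frac{c_l}{N_l}\Big),\tag{1}$$

where $l$ ranges over agent $i$'s links with $N_l\ge2$. By complementary slackness, $\sum_i\tau_i(w)=0$ for every $w$. By [1, Theorems 2 and 4], the weights

$$w_i^{k*}=\partial_kV_i(x_i^*)/f'(x_i^{k*})$$

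make $m(w^*)$ a NE with allocation $x^*$. We write $\tau^*=\tau(w^*)$.

*Example 1:* Two agents share one link of capacity $1$, with $V_1=3\ln(1+x_1)$ and $V_2=2\ln(1+x_2)$. At equilibrium, agent 1 obtains $3\ln(9/5)-1/2\approx1.263$. If she behaves as though her coefficient were $5/2$, she obtains $3\ln(5/3)-1/4\approx1.282$. Hence any process that simply finds and applies the equilibrium outcome can be manipulated.

## III. Process Design Problem

A *process* consists of a message exchange, a recommended strategy for each agent that depends only on her own private information, and a scheduling rule to which the manager commits. The rule maps the messages to rates $x(t)\in X$ and taxes $\tau_i(t)$ for $t\ge0$. Agent $i$'s utility is

$$U_i=\mathbb E\int_0^\infty re^{-rt}\big[V_i(x_i(t))-\tau_i(t)\big]\,dt.\tag{2}$$

Except in Theorem 2, the rate $r>0$ is common and known. As in classical tatonnement, iterations are run to their limit before service begins, and their duration is not counted. Corollary 1 gives a version with finitely many messages.

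The design goals, for every profile in the class under consideration, are as follows.

(Q1) ***Voluntary compliance:*** The recommended strategies form an ex post equilibrium. If the others follow them, no behavior in the message exchange gives an agent more utility than following.

(Q2) ***Budget balance:*** $\sum_i\tau_i(t)=0$ for every $t$ and all messages.

(Q3) ***Individual rationality:*** If all agents follow, then $U_i\ge0$ for every $i$.

(Q4) ***Finite settling time:*** If all agents follow, the exchange yields $m(w^*)$, and there is a finite $T(V)$ such that $(x(t),\tau(t))=(x^*,\tau^*)$ for all $t\ge T(V)$.

It is convenient to specify discounted totals first. A *plan* is a finite measure $\mu$ on $X$ together with payments $p_i$ that sum to zero. It gives agent $i$ the utility $\int V_i(x_i)\,d\mu-p_i$. We call the mass of an allocation its *duration*.

*Lemma 1:* Let a plan satisfy $\mu(X)\le1$ and $\mu(\{y\})\ge\eta$ for some $y\in X$ and $\eta\in(0,1)$. For any weights $w$, there is a deterministic schedule that gives every agent the same utility as the plan, whatever her valuation. Its taxes always sum to zero, and it equals $(y,\tau(w))$ from time $r^{-1}\ln(1/\eta)$ onward.

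It therefore suffices to find plans that provide exact incentives and give $x^*$ a positive duration.

## IV. Specification of the Process

### A. Idea Behind the Process

Suppose that a tatonnement ends at $y$ and the agents announce their values $\hat v_i\ge0$ for it. Suppose also that $S=\sum_i\hat v_i$ cannot exceed a known number $D$. Put

$$\Phi(S)=\frac{S^N}{ND^{N-1}}.\tag{3}$$

Give $y$ the duration $\Phi'(S)$, and charge agent $i$ the amount $\Phi'(S)(\hat v_i-S/N)$. These charges sum to zero. If the others are truthful, her utility is

$$\Phi(S)+\Phi'(S)\Big(\sum_jV_j(y_j)-S\Big)\le\Phi\Big(\sum_jV_j(y_j)\Big)\le\Phi(W).$$

She attains the bound by helping to reach $x^*$ and announcing her true value.

This rule needs the bound $D$, and its delay $r^{-1}(N-1)\ln(D/W)$ can be long. We remove both defects by running it at many scales, each with a cap $B$ on peak values. A lone agent above the cap has her valuation scaled down to it. She pays a fixed fee, and the part of the fee that she does not owe is returned as exclusive use of the network, priced at $B$. This exchange rate makes her want to act exactly as the scaled-down agent would. Because the fee is fixed, it can be passed to the others without affecting their incentives.

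### B. Formal Description of the Paced Process

The *paced process* has levels $k\in\mathbb Z$, with caps $B_k=e^{k/N}$ and level weights $\pi_k$. For the class $\mathcal V$, take

$$\pi_k=\frac{N}{3(N+|k|)^2}.$$

For $\mathcal V_\rho$, take $\pi_k=1/(N(1+\ln\rho))$ when $0\le k\le\lceil N\ln\rho\rceil$, and $\pi_k=0$ otherwise. In both cases $\sum_k\pi_k\le1$.

*1) Runs:* A *run* with coefficients $\alpha_i>0$ is the following iteration. Agent $i$ sends $s_i\in\mathbb R^{K_i}$, initially zero. The manager maximizes the sum of the surrogate valuations $-\frac12\|x_i-s_i\|^2$ over $X$ and returns the solution $y$. The recommended update is

$$s_i\leftarrow s_i-y_i+\arg\max_{x_i\ge0}\Big\{\alpha_iV_i(x_i)-\tfrac12\|x_i-2y_i+s_i\|^2\Big\}.\tag{4}$$

The output is the limit of the allocations $y$, or $0$ if they do not converge.

*2) Message Exchange:* There are three steps.

1. Each agent announces $\hat M_i>0$ and $\hat e_i\in X_i$. The recommended announcements are $M_i$ and $e_i$. For $\mathcal V_\rho$, we require $\hat M_1\ge1$ and all $\hat M_i\le\rho$. The *leader* $j$ is the first agent with the largest $\hat M_j$. Let $n_k$ be the number of agents with $\hat M_i>B_k$.
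2. A run with all $\alpha_i=1$ produces $y$. Each agent announces $\hat v_i\in[0,\hat M_i]$ and positive weights $w_i$. She is recommended to announce $V_i(y_i)$ and, for each route, her marginal valuation at $y_i$ divided by $f'$ at that route's rate. This run and these values are used at every level with $n_k=0$.
3. Each of the finitely many levels with $n_k=1$ has its own run, with $\alpha_j=B_k/\hat M_j$ and all other coefficients equal to $1$. Each agent then announces a value in $[0,\hat M_i]$ for its output. Truthful values are recommended.

*3) Scheduling Rule:* At level $k$, put $B=B_k$ and $D=(N^2+N)B$, and define $\Phi$ by (3). If $n_k\le1$, let $y^{(k)}$, $\alpha$, and $\hat v$ be that level's output, coefficients, and announced values. Put

$$\sigma_i=\alpha_i\big(\hat v_i+N^2\hat M_i\mathbf 1\{i=j\}\big),\qquad S=\sum_i\sigma_i,$$

$$g=\Phi'(S),\qquad b_i=g\,(\sigma_i-S/N).\tag{5}$$

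The plan at level $k$ is as follows.

- (a) If $n_k=0$, use $y$ for duration $g$, and serve $j$ alone at $\hat e_j$ for duration $N^2g$. Each agent $i$ pays $b_i$.
- (b) If $n_k=1$, serve only $j$. She receives $y_j^{(k)}$ for duration $g$ and $\hat e_j$ for duration $N^2g+(D-b_j)/B$.
- (c) If $n_k\ge2$, serve each agent $i$ with $\hat M_i>B$ alone at $\hat e_i$ for duration $D/B$.

In cases (b) and (c), each agent above the cap pays $D$, which is divided equally among the other $N-1$ agents.

The overall plan is the sum of the level plans with weights $\pi_k/H$, where $H=2N^2(N+1)$. The manager converts it into a schedule by Lemma 1, using $y$, $w$, and

$$\eta=\frac1H\sum_{k:\,n_k=0}\pi_kg_k,$$

where $g_k$ is the value of $g$ at level $k$.

## V. Properties of the Paced Process

We first show that the runs converge and that the schedule is well defined. We then establish incentives separately at each level.

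*Lemma 2:* If all agents follow (4), the output of a run maximizes $\sum_i\alpha_iV_i(x_i)$ over $X$.

*Lemma 3:* For all messages, the overall plan is well defined, its payments sum to zero, and $\mu(X)\le1/2$. Moreover, $\eta\ge\pi_k/(e^2H)$ for $k=\lceil N\ln\hat M_j\rceil$.

*Lemma 4:* Suppose that all agents other than $i$ follow the process. At every level, following maximizes agent $i$'s utility from that level's plan, and this maximum is nonnegative.

Lemma 4 covers arbitrary deviations, including those that prevent convergence or are inconsistent with every valuation. It leads to our first main result.

*Theorem 1 (Voluntary convergence in finite time):* Let $r>0$ be common and known. On every network, the paced process satisfies (Q1)–(Q4) on $\mathcal V$, with

$$T(V)\le\frac1r\ln\Big(67N^4\big(2+|\ln\max_iM_i|\big)^2\Big).\tag{6}$$

Its version for $\mathcal V_\rho$ satisfies (Q1)–(Q4) on that class, with

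$$T(V)\le\frac1r\ln\big(23N^4(1+\ln\rho)\big).\tag{7}$$

Infinite runs are needed only to locate $x^*$ exactly.

*Corollary 1 (Finitely many messages):* Let $X^h$ consist of the points of $X$ whose coordinates are multiples of $h$, where $0<h\le\min_lc_l$. There is a process on $\mathcal V$ in which each agent sends finitely many real numbers and (Q1)–(Q3) hold exactly. Its rates settle at a welfare maximizer over $X^h$ within the time (6), with peak values computed on $X^h$.

As $h\to0$, these rates tend to $x^*$, while the bound on the delay stays bounded. The start-up period can also be made nearly efficient.

*Corollary 2 (Welfare during start-up):* For every $\delta\in(0,1)$, there is a deterministic process satisfying (Q1)–(Q4) on $\mathcal V$ with $\sum_iU_i\ge(1-\delta)(1-1/N)W$. Its settling time is at most the bound (6) plus $r^{-1}\ln(1/\delta)$.

On $\mathcal V_\rho$, the manager does not need to know the discount rates.

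*Theorem 2 (Private discount rates):* Suppose that agent $i$ uses a private rate $r_i\ge r$ in (2), where $r>0$ is known. On every network, there is a randomized process satisfying (Q1)–(Q4) for all $V\in\mathcal V_\rho$ and all such rates. Its settling time is at most $n/r$, where $n\ge2$ is the least integer with

$$e^n\ge161\,nN^4(1+\ln\rho).$$

In particular, $n=O(\ln N+\ln(1+\ln\rho))$.

## VI. Optimal Settling Time

We return to a known common rate. For each network with $N$ agents, take the infimum of $\sup_{V\in\mathcal V_\rho}T(V)$ over processes satisfying (Q1)–(Q4) on $\mathcal V_\rho$. Let $T^*(N,\rho)$ be the supremum of this quantity over networks.

Message spaces are unrestricted here. We assume only that, when all agents follow, the expected discounted rates, values, and taxes are finite and measurable along finite-dimensional families of valuations.

### A. The Slow-Start Process

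The VCG revenue is $\sum_iW_{-i}-(N-1)W$. The term involving $W$ prevents its redistribution, because it depends on every report. We cancel this term by selling start-up service to agent 1 at marked-up VCG prices.

Put $L=\ln\rho$, $\kappa=1/L$, and $\gamma_0=1/(\rho(1+L))$. The agents report a profile in $\mathcal V_\rho$, from which all quantities below are computed. The plan has three parts.

1. Use $x^*$ for duration $1$, and charge each agent $i$ the VCG tax $W_{-i}-\sum_{j\ne i}V_j(x_j^*)$.
2. For each $\gamma\in[\gamma_0,1]$, offer agent 1 the following menu with weight $(N-1)\,d\gamma/\gamma$. For any $x\in X$, she may be served alone at $x_1$ for duration $1$, and at any point of $X_1$ for duration $\kappa$, at the price
$$\frac1\gamma\Big(W_{-1}-\sum_{j\ne1}V_j(x_j)+\kappa\Big).$$
The manager selects her best offer, or none if no offer gives positive utility.
3. Pay each agent $i\ne1$ the rebate $W_{-i}-W_{-1,i}+\kappa(M_1-1)$. Pay agent 1 the rebate $\sum_{i\ne1}W_{-1,i}-(N-2)W_{-1}$.

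Divide all durations and payments by

$$Z=1+(N-1)(1+\kappa)\ln(1/\gamma_0),$$

and apply Lemma 1 with $y=x^*$, $w=w^*$, and $\eta=1/Z$.

### B. Analysis and Results

*Theorem 3 (Upper bound):* On every network, the slow-start process satisfies (Q1)–(Q4) on $\mathcal V_\rho$, with $T=r^{-1}\ln Z$. Truthful reporting is a dominant strategy.

The converse needs neither individual rationality nor exact convergence.

*Theorem 4 (Lower bound):* For all $N\ge2$, $\rho>1$, and $\varepsilon_0>0$, there is a network with $N$ agents for which the following holds. Let a possibly randomized process satisfy (Q1) on $\mathcal V_\rho$. Suppose that, when all agents follow, the expected discounted taxes sum to zero and

$$\mathbb E\,x(t)\ge\varphi\,x^*(V)\quad\text{for all }t\ge T\text{ and }V\in\mathcal V_\rho,$$

where $\varphi\in(0,1]$ and the inequality is componentwise. Then

$$\varphi\,e^{-rT}\le\frac1{1+(N-1)\ln\rho}+\varepsilon_0.$$

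The network depends on $N$, $\rho$, and $\varepsilon_0$, and it is large. Combining the two bounds gives our second main result.

*Theorem 5 (Optimal settling time):* For a known common rate $r>0$ and all $N\ge2$ and $\rho>1$,

$$0\le r\,T^*(N,\rho)-\ln\big(1+(N-1)\ln\rho\big)\le\frac{1+\ln(1+\ln\rho)}{\ln\rho}.$$

For $\rho\ge e$, the delays in (7) and Theorem 2 are therefore within absolute constant factors of the optimum. The lower bound also shows that the worst-case delay must diverge as the agents become patient. Taking $\varphi=1/2$ shows that reaching even half of every efficient rate can save at most $r^{-1}\ln2$ relative to this lower bound.

## VII. Conclusion

For agents who discount, a committed start-up schedule makes a tatonnement process voluntary without sacrificing budget balance or eventual exact efficiency. On $\mathcal V_\rho$, its optimal worst-case length is asymptotically $r^{-1}\ln(1+(N-1)\ln\rho)$.

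Three questions remain. Compliance is an ex post equilibrium, but we do not claim that it is the only equilibrium. The sharp constant is attained here only by direct revelation. Finally, special topologies, such as a single link, may allow faster settling than the worst network.

## Appendix

### A. Proof of Lemma 1

Let $T=r^{-1}\ln(1/\eta)$. The measure $\mu-\eta\delta_y+(1-\mu(X))\delta_0$ has mass $1-\eta$, as does the atomless measure $re^{-rt}dt$ on $[0,T)$. The former is therefore the image of the latter under a measurable map $t\mapsto x(t)$. If $\mu$ has finite support, consecutive intervals suffice.

On $[0,T)$, use these rates and the constant taxes $(p_i-\eta\tau_i(w))/(1-\eta)$. Afterward, use $(y,\tau(w))$. The taxes always sum to zero. Since $V_i(0)=0$, the utility (2) equals the utility of the plan. ■

### B. Proof of Lemma 2

We use the following theorem [19], [20]. Let $A$ and $B$ be maximal monotone operators on a Euclidean space such that $A+B$ has a zero, and let $J_A$ and $J_B$ be their resolvents. Then the iteration

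$$s\leftarrow s-J_Bs+J_A(2J_Bs-s)$$

converges to a point $s$ for which $J_Bs$ is a zero of $A+B$.

Take $B$ to be the normal cone of $X$. Take $A$ to be the subdifferential of $-\sum_i\alpha_iV_i$, extended by $+\infty$ outside the nonnegative orthant. The zeros of $A+B$ are exactly the maximizers over $X$, and the iteration is (4). Since $J_B$ is the projection onto $X$, the allocations converge to the maximizer. ■

### C. Proof of Lemma 3

If $n_k\le1$, then $\alpha_i\hat M_i\le B$ for every $i$. Hence $0\le S\le D$, $0\le g\le1$, and $b_i\le D$. In case (b),

$$\sigma_j\ge N^2B\ge(N+1)B\ge S/N,$$

so $b_j\ge0$. The total durations in cases (a), (b), and (c) are thus at most $1+N^2$, $1+N+2N^2$, and $N^2(N+1)$, respectively. For $N\ge2$, each is at most $H/2$.

Payments sum to zero at each level. Their absolute values are at most $(N^2+N)\hat M_j$, so the sums over levels converge absolutely.

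For $k=\lceil N\ln\hat M_j\rceil$, we have $n_k=0$ and $S\ge N^2\hat M_j\ge N^2Be^{-1/N}$. Therefore

$$g_k\ge\Big(\frac{N}{N+1}\Big)^{N-1}e^{-(N-1)/N}\ge e^{-2}.\qquad\blacksquare$$

### D. Proof of Lemma 4

Fix a level, and let $\bar M=\max_{l\ne i}M_l$.

*Case 1: $\bar M>B$.* Agent $i$'s shares of the others' fees are nonnegative and independent of her messages. Apart from these shares, she obtains $0$ if $\hat M_i\le B$ and $D(V_i(\hat e_i)/B-1)$ otherwise. Following gives her the maximum, which is $D\max\{0,M_i/B-1\}$.

*Case 2: $\bar M\le B$.* Put $a=\min\{1,B/M_i\}$ and

$$S^*=\max_{x\in X}\Big[aV_i(x_i)+\sum_{l\ne i}V_l(x_l)\Big]+N^2\max\{aM_i,\bar M\}.$$

Consider any behavior of agent $i$. Then $n_k\le1$, and the level's output lies in $X$. Define

$$A=V_i(y_i^{(k)})+N^2V_i(\hat e_i)\mathbf 1\{i=j\},$$

$$O=\sum_{l\ne i}\sigma_l=\sum_{l\ne i}V_l(y_l^{(k)})+N^2\bar M\,\mathbf 1\{i\ne j\}.$$

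We have $0\le aA+O\le S^*$. Since $gS/N=\Phi(S)$, (5) gives $b_i=g(S-O)-\Phi(S)$. The function $\Phi$ is convex and increasing on $\mathbb R_+$, so

$$agA-b_i=\Phi(S)+\Phi'(S)(aA+O-S)\le\Phi(aA+O)\le\Phi(S^*).\tag{8}$$

Her utility from the level is $gA+\chi(D-b_i)-D$, where $\chi=1$ if $\hat M_i\le B$ and $\chi=V_i(\hat e_i)/B$ otherwise. In both cases $\chi\le1/a$. Since $D-b_i\ge0$, (8) bounds her utility by

$$\frac{\Phi(S^*)+D}{a}-D.$$

This bound is nonnegative and independent of her behavior. If she follows, then $\alpha_i=a$ and $\chi=1/a$, and Lemma 2 gives $S=aA+O=S^*$. She therefore attains the bound. ■

### E. Proofs of Theorem 1 and Corollaries 1 and 2

By Lemma 1, an agent's utility is the sum of her level utilities with the fixed weights $\pi_k/H$. Lemma 4 gives (Q1) and (Q3), and Lemmas 1 and 3 give (Q2). If all agents follow, then $y=x^*$ and $w=w^*$, which gives (Q4).

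Let $M=\max_iM_i$ and $k=\lceil N\ln M\rceil$. For $\mathcal V$, the inequality $N+|k|\le N(2+|\ln M|)$ gives $1/\pi_k\le3N(2+|\ln M|)^2$. For $\mathcal V_\rho$, we have $1/\pi_k=N(1+\ln\rho)$. Bounds (6) and (7) follow from Lemma 3, since $H\le3N^3$, $9e^2<67$, and $3e^2<23$.

For Corollary 1, replace $X$ and $X_i$ by their grid points. Each agent reports her values on her finite grid, and each run is replaced by exact maximization of the reported weighted welfare. The proofs use only that outputs lie in the chosen set and are optimal in it when all agents follow. They therefore apply unchanged.

For Corollary 2, we use the exclusion rule of [2], [12]. For each $j$, conduct runs with unit coefficients without $j$, and without each pair $\{i,j\}$. Follow each run by announcements of values. Use the output of the run without $j$ for duration $1$. Agent $i\ne j$ pays agent $j$ the total announced value in the run without $\{i,j\}$, minus the others' announced value in the run without $j$.

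If the others follow, agent $i$ obtains at most $W_{-j}-W_{-i,j}\ge0$ from this plan, with equality when she follows. Agent $j$'s receipts do not depend on her messages, and they are nonnegative. Combine these $N$ plans, each with weight $(1-\delta)/N$, with the paced plan at weight $\delta$. Apply Lemma 1 with $\delta\eta$ in place of $\eta$. The welfare bound follows from $\sum_jW_{-j}\ge(N-1)W$. ■

### F. Proof of Theorem 2

Conduct the paced exchange for $\mathcal V_\rho$, obtaining $(\mu,p,y,w,\eta)$. By Lemma 3, for all messages,

$$\eta\ge\eta_0:=\frac1{23N^4(1+\ln\rho)}.$$

Put $\bar\tau=\tau(w)$ if all $|\tau_i(w)|\le N\rho$, and $\bar\tau=0$ otherwise. If all agents follow, then $\bar\tau=\tau^*$. Indeed, (1), the KKT conditions, and concavity give

$$|\tau_i^*|\le\sum_l\lambda_lc_l\le\sum_jx_j^*\cdot\nabla V_j(x_j^*)\le W\le N\rho.$$

Each agent also announces $\hat z_i\in(0,e^{-1/N}]$. The recommended announcement is $z_i=e^{-r_i/(Nr)}$. The network is idle and untaxed on $[2/r,n/r)$, and it uses $(y,\bar\tau)$ from time $n/r$ onward. It remains to define the schedule on $[0,2/r)$.

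*Rates:* Let $F(q)=q^n/(1-q)$, and let $c_{i0}+c_{i1}q$ be its tangent at $\hat z_i^N$. Convexity and $F(0)=0$ give

$$|c_{i0}|,\ |c_{i1}|\le F'(1/e)\le7ne^{-n}\le\eta_0.$$

For $m=0,1$, draw the allocation on $[m/r,(m+1)/r)$ as follows. Use the allocations of $\mu-\eta\delta_y$ with their masses as probabilities. With probability $\eta+\eta_0$, draw $u$ uniformly from $[0,\eta+\eta_0]$ and serve agent $i$ at $y_i$ exactly when $u<\eta-c_{im}$. Otherwise, leave the network idle. This is possible because $\mu(X)+\eta_0\le1$. Every realization is feasible, and agent $i$'s expected valuation is $\int V_i\,d\mu-c_{im}V_i(y_i)$.

*Taxes:* Divide $[0,2/r)$ into $2N$ equal slots, numbered from $0$. Let $P(z)=\sum_{s=0}^{2N-1}P_sz^s$ be the Hermite interpolant of $G(z)=z^{nN}/(1-z)$ at the nodes $\hat z_1,\hat z_1,\dots,\hat z_N,\hat z_N$, counted with multiplicity. In slot $s$, charge agent $i$ the tax $p_i-\bar\tau_iP_s$.

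In addition, with indices taken cyclically, agent $i$ pays agent $i+1$ at rate $\Lambda\hat z_i^2$ in slot $0$ and is paid by her at rate $2\Lambda\hat z_i$ in slot $1$. This is a quadratic scoring rule, and $\Lambda$ is chosen below. All taxes sum to zero.

*Incentives:* Write $z=z_i$ and $q=z^N$. For agent $i$, slot $s$ has discounted length $(1-z)z^s$, and $[n/r,\infty)$ has discounted length $q^n$. Her utility is therefore

$$(1-q^2)\Big(\int V_i\,d\mu-p_i\Big)+E_i+\Lambda(1-z)\big[(z-\hat z_{i-1})^2-(z-\hat z_i)^2\big],$$

where

$$E_i=V_i(y_i)(1-q)\big[F(q)-c_{i0}-c_{i1}q\big]-\bar\tau_i(1-z)\big[G(z)-P(z)\big].$$

The first bracket is a second-order Taylor remainder, and $|q-\hat z_i^N|\le N|z-\hat z_i|$. The second bracket equals $G^{(2N)}(\zeta)\prod_j(z-\hat z_j)^2/(2N)!$ for some $\zeta\in[0,e^{-1/N}]$. Since $V_i(y_i)\le\rho$ and $|\bar\tau_i|\le N\rho$, we obtain $|E_i|\le C(z-\hat z_i)^2$, where $C$ depends only on $N$ and $\rho$.

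Choose $\Lambda\ge C/(1-e^{-1/N})$. If the others follow, her utility is at most

$$(1-q^2)\Big(\int V_i\,d\mu-p_i\Big)+\Lambda(1-z)(z-z_{i-1})^2,$$

with equality when $\hat z_i=z$. She cannot affect the second term, which is nonnegative. By Lemma 4, following maximizes the first term and makes it nonnegative. This proves (Q1) and (Q3). Properties (Q2) and (Q4) hold by construction. ■

### G. Proof of Theorem 3

The VCG part is strategy-proof and individually rational. In the second part, agent 1 receives her best choice from menus that do not depend on her report, and she may decline them. Each rebate is independent of its recipient's report. The rebates are nonnegative, since agent 1's rebate is the VCG revenue among the other agents. Hence truthful reporting is dominant, and (Q3) holds.

To check budget balance, define

$$F(\gamma)=\max\Big\{0,\ \max_{x\in X}\Big[\gamma V_1(x_1)+\sum_{j\ne1}V_j(x_j)\Big]-W_{-1}+\kappa(\gamma M_1-1)\Big\}.$$

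This function is convex and Lipschitz. Since $(1+\kappa)\gamma_0\rho=\kappa$, we have $F(\gamma_0)=0$. Since $M_1\ge1$, we have $F(1)=W-W_{-1}+\kappa(M_1-1)$.

Under the reported valuation, menu $\gamma$ gives utility $F(\gamma)/\gamma$. Wherever $F$ is differentiable, the selected service has value $F'(\gamma)$. Agent 1's total payment for the menus is therefore

$$(N-1)\int_{\gamma_0}^1\Big(F'(\gamma)-\frac{F(\gamma)}\gamma\Big)\frac{d\gamma}\gamma=(N-1)\Big[\frac{F(\gamma)}\gamma\Big]_{\gamma_0}^1=(N-1)F(1).$$

Adding the VCG revenue gives

$$\sum_{i\ne1}W_{-i}-(N-2)W_{-1}+(N-1)\kappa(M_1-1),$$

which is exactly the sum of the rebates. The total duration is at most $Z$, so Lemma 1 applies. ■

### H. Proof of Theorem 4

When all agents follow, let $U_j$, $p_j$, and $\bar x_j$ denote agent $j$'s expected discounted utility, tax, and rates. Put $\eta=\varphi e^{-rT}$. Then $\bar x\ge\eta x^*$ and $\sum_jp_j=0$. We use (Q1) only against deviations that imitate another valuation.

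*Step 1: Parameters.* Fix $0<\varepsilon<\min\{1/5,\ln\rho\}$. Let $L_1=\ln\rho-\varepsilon$ and

$$Q=[0,L_1]\times[-1/\varepsilon,0]^{N-1}.$$

For $a\in Q$, write $e^a=(e^{a_1},\dots,e^{a_N})$. Choose a finite set $\Theta$ of positive unit vectors such that, for every $a\in Q$, each maximizer $\theta\in\Theta$ of $\theta\cdot e^a$ satisfies

$$\min_j\frac{e^{a_j}}{\theta_j}\ge(1-\varepsilon)\max_j\frac{e^{a_j}}{\theta_j}.\tag{9}$$

A sufficiently fine net of the compact set $\{e^a/\|e^a\|:a\in Q\}$ has this property, because a maximizer is a nearest point of the net.

Ties occur on a null subset of $Q$, and on a null subset of its face $\{a_1=0\}$. Choose a compact set $Q'\subset Q$ on which the maximizer $\theta(a)$ is unique, and which contains at least a fraction $1-\varepsilon$ of both $Q$ and that face.

Finally, choose an integer $n\ge2$ and then a cyclic group $G$ so large that

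$$|\Theta|\,\omega\le\varepsilon,\quad\text{where }\omega=\frac1n+\frac{n^2}{|G|},\qquad\text{and}\qquad\frac{n^N+Nn^2}{|G|}\le\varepsilon.$$

*Step 2: The network.* Each agent has one route for every $(\theta,g)\in\Theta\times G$. Write $x_j(\theta,A)=\sum_{g\in A}x_j(\theta,g)$. There are two kinds of links.

- For each map $\psi:\Theta\to\{1,\dots,N\}$, a link imposes $\sum_\theta x_{\psi(\theta)}(\theta,G)\le1$. Together, these links impose
$$\sum_\theta\max_jx_j(\theta,G)\le1.\tag{10}$$
- For each $\theta$ and all $A_1,\dots,A_N\subseteq G$ with $0\notin A_1+\dots+A_N$, a link imposes
$$\sum_jx_j(\theta,A_j)\le N-1.\tag{11}$$

To obtain a directed graph, make these links disjoint arcs. Join the links of each route, from the agent's source to her destination, by private arcs of capacity $2$. These extra arcs never bind.

If $\sum_jg_j=0$, it is feasible to give every agent $j$ rate $1$ on her route $(\theta,g_j)$.

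*Step 3: The valuations.* For each $\theta$, agent $j$ has a list $g_{j1}^\theta,\dots,g_{jn}^\theta$ of elements of $G$. For $a\in Q$, define

$$V_j(x_j)=e^{a_j}\Big[\sum_\theta\Big(1+\frac{\varepsilon\theta_j}2\Big)x_j(\theta,G)+\beta\sum_{\theta,s}\frac{x_j(\theta,g_{js}^\theta)}{\theta_j}+\xi\sum_{\theta,g}\ln\big(1+x_j(\theta,g)\big)\Big].$$

Each list entry thus carries a *bonus* $b_j^\theta=\beta e^{a_j}/\theta_j$. Put $b^\theta=\max_jb_j^\theta$. We will also multiply a single bonus by $u\in[0,1]$.

By (10), each agent's total rate is at most $1$. For small $\beta,\xi>0$, the peak value of the bracket therefore lies in $[1,e^\varepsilon]$, and all these profiles belong to $\mathcal V_\rho$.

Call the lists for $\theta$ *good* if no list repeats an entry and $\sum_jg_{js_j}^\theta=0$ holds exactly for $(s_1,\dots,s_N)=(1,\dots,1)$. We claim that $\beta$ and then $\xi$ can be chosen so small that the following holds. If $a\in Q'$, the lists for $\theta=\theta(a)$ are good, and the bonus of $g_{j1}^\theta$ is multiplied by $u\in[2\varepsilon,1]$, then

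$$x_j^*(\theta,g_{j1}^\theta)\ge1-\varepsilon.\tag{12}$$

First let $\beta=\xi=0$. By (10), the welfare maximizers form the face of $X$ on which $x_i(\theta,G)=1$ for all $i$. Since $X$ has finitely many vertices and $Q'$ is compact, all maximizers remain in this face for sufficiently small $\beta>0$, uniformly in $a$, $u$, and the lists.

On this face, only the bonuses distinguish allocations. Let $\ell_i\le1$ be agent $i$'s total rate on her listed routes for $\theta$, and let $d=x_j(\theta,g_{j1}^\theta)$. Apply (11) to the lists with $g_{j1}^\theta$ removed. It gives $\sum_i(1-\ell_i)\ge1-d$. By (9), the total bonus is at most

$$\sum_ib_i^\theta-(1-\varepsilon)b^\theta(1-d)-(1-u)b_j^\theta d.$$

Giving every agent her first listed route is feasible and earns $\sum_ib_i^\theta-(1-u)b_j^\theta$. This exceeds the preceding bound by at least $\varepsilon b^\theta(1-d)$. Hence every maximizer has $d=1$ when $\xi=0$. Compactness now gives (12) for sufficiently small $\xi>0$.

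*Step 4: Two distributions.* Under the *planted* distribution, the lists for different $\theta$ are independent. For each $\theta$, the $N$ first entries are uniform subject to having sum zero, and all other entries are independent and uniform. Denote its expectation by $\mathbb E$. Let $\mathbb E_\theta$ refer to the same distribution with the zero-sum condition for $\theta$ removed. Define

$$h_j^\theta(a)=\frac{\mathbb E\,U_j-\mathbb E_\theta\,U_j}{b^\theta}.$$

Let $U_j^-$ be agent $j$'s utility at the profile in which the bonus of $g_{j1}^\theta$ is deleted. The remaining entries have the same law under both distributions. Consequently,

$$b^\theta h_j^\theta=\mathbb E(U_j-U_j^-)-\mathbb E_\theta(U_j-U_j^-).$$

The two incentive constraints between these valuations give

$$0\le U_j-U_j^-\le b_j^\theta\,\bar x_j(\theta,g_{j1}^\theta).$$

Under $\mathbb E_\theta$, the entries of agent $j$'s list for $\theta$ are exchangeable, and permuting them does not change her valuation. Her total rate is at most $1$, and a repeated entry has probability at most $n^2/|G|$. Thus $\mathbb E_\theta\,\bar x_j(\theta,g_{j1}^\theta)\le\omega$, and

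$$-\omega\le h_j^\theta\le\mathbb E\,\bar x_j(\theta,G).\tag{13}$$

Now let $a\in Q'$ and $\theta=\theta(a)$. By a union bound, the planted lists for $\theta$ are good with probability at least $1-\varepsilon$. By (Q1), agent $j$'s utility is a convex Lipschitz function of $u$, with subgradient $b_j^\theta\bar x_j(\theta,g_{j1}^\theta)\ge0$. For good lists and $u\ge2\varepsilon$, (9), (12), and $\bar x\ge\eta x^*$ bound this subgradient below by $(1-\varepsilon)^2\eta b^\theta$. Integrating in $u$ and taking expectations gives

$$h_j^{\theta(a)}(a)\ge(1-5\varepsilon)\eta-\omega\qquad\text{for all }j\text{ and }a\in Q'.\tag{14}$$

*Step 5: Budget balance.* Fix the lists and $a_{-j}$. By (Q1), $U_j$ is convex and Lipschitz in $e^{a_j}$. Its derivative $\partial_jU_j$ with respect to $a_j$ equals, almost everywhere, the discounted value $U_j+p_j$ that agent $j$ receives. Budget balance therefore gives

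$$\sum_j(\partial_jU_j-U_j)=0\quad\text{almost everywhere on }Q.$$

For almost every $a$, exactly one index $j^*$ attains $b^\theta=\max_jb_j^\theta$, and then $\partial_jb^\theta=b^\theta\mathbf 1\{j=j^*\}$. Taking the two finite expectations and applying the quotient rule yields

$$\sum_j\partial_jh_j^\theta=\sum_{j\ne j^*}h_j^\theta.\tag{15}$$

Put $h_j=\sum_\theta h_j^\theta$ and $\eta'=(1-5\varepsilon)\eta$. From (10) and (13)–(15),

$$\eta'\mathbf 1_{Q'}-\varepsilon\le h_j\le1,\qquad\sum_j\partial_jh_j\ge(N-1)(\eta'\mathbf 1_{Q'}-\varepsilon).$$

The bounds on $h_j$ hold everywhere, and the last inequality holds almost everywhere.

Each $h_j$ is uniformly Lipschitz in $a_j$. The average of $\partial_jh_j$ over $Q$ is thus the difference of the averages of $h_j$ on two opposite faces, divided by the side length. With $\eta''=(1-\varepsilon)\eta'$, we obtain

$$(N-1)(\eta''-\varepsilon)\le\frac{1-\eta''+\varepsilon}{L_1}+(N-1)\varepsilon(1+\varepsilon).$$

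Equivalently,

$$\eta\le\frac{1+\varepsilon+(N-1)L_1\varepsilon(2+\varepsilon)}{(1-\varepsilon)(1-5\varepsilon)\big(1+(N-1)L_1\big)}.$$

As $\varepsilon\to0$, the right-hand side tends to $1/(1+(N-1)\ln\rho)$. The network was chosen independently of the process, so a sufficiently small $\varepsilon$ proves the theorem. ■

### I. Proof of Theorem 5

The lower bound follows from Theorem 4 with $\varphi=1$ and $\varepsilon_0\to0$. For the upper bound, with $L=\ln\rho$,

$$Z\le\big(1+(N-1)L\big)\Big(1+\frac1L\Big)\Big(1+\frac{\ln(1+L)}L\Big).$$

Take logarithms, use $\ln(1+x)\le x$ for the last two factors, and apply Theorem 3. ■
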